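\documentclass[final]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\title{Completeness of the Lyapunov Functions Family for Lossless Power Networks with Linear Bus Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lyapunov Functions Family (LFF) certifies transient stability with
Lur'e--Postnikov functions that decay in a polytope of line angles. It
uses only the energy integral of the power flow and a sector bound on
it, so one expects it to be conservative. This paper shows that it
loses nothing when a device has to work in every network. We consider
lossless sinusoidal lines of arbitrary strength, constant voltages, and
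identical buses whose frequency response is linear, stable and of any
order. We prove that all trajectories remaining in the polytope
converge, in all such networks, if and only if the bus satisfies the
Popov inequality. When it does, every network has a Lyapunov function in
the family. When it does not, some finite unloaded network has a
periodic solution inside the polytope, where no function of any form can
then be strictly decreasing. The same criterion decides which grid codes
given by phase inequalities are valid for heterogeneous networks. For
unloaded networks we also show that the equivalence fails as soon as the
angle limit $\pi$ is lowered. The oscillating networks may be very
large, and their periodic solutions are not shown to be attracting.
\end{abstract}

\section{Introduction}

Power grids are absorbing large numbers of devices whose dynamics are
set by governors and control software. An operator cannot simulate every
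future arrangement of these devices. A practical alternative is to test
each device once, in such a way that any network assembled from approved
devices behaves well. Such a test must be safe, and it should not reject
devices without reason.

For large disturbances the standard tools are direct methods. Lyapunov
functions of Lur'e--Postnikov type, built from the criterion of Popov
\cite{Popov}, have been applied to multimachine systems since
\cite{Willems70,Pai}. Vu and Turitsyn \cite{VT} organized them into a
convex Lyapunov Functions Family (LFF). They singled out the polytope
$\mathcal P$ on which each line flow deviates from equilibrium in the
same direction as its angle, and proved that all members of the family
decay there. They named higher-order generator and load models as the
hardest extension of the method. For buses with linear dynamics of any
order, Monshizadeh and Lestas \cite{ML} later obtained sufficient
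conditions of Popov type that can be checked locally.

Small-signal theory allows much more freedom. Pates and Mallada
\cite{PM} certify linearized networks with a general positive real
multiplier in place of the Popov multiplier, and multiplier conditions
are now being developed as grid codes \cite{Gorbunov,Hallinan,Huang}.
It is natural to ask how much of this freedom survives on $\mathcal P$.
There are good reasons to expect that some of it does. The Popov
criterion is not necessary for a single feedback loop, even when
stability is demanded for every nonlinearity in a sector
\cite{Pyatnitskii}. The stronger test of O'Shea, Zames and Falb
\cite{ZF} is not necessary either \cite{Kharitenko26}. Moreover, a power
line is not an unknown nonlinearity. It is a sine, and the LFF ignores
almost everything about its shape.

In this work we show that the family is nevertheless complete. The
setting is that of lossless lines, constant voltages and stable linear
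bus dynamics, with no bound on the size of the network or the strength
of its lines. There are two main results. First, a bus model that
violates the Popov inequality sustains an exact periodic oscillation
inside $\mathcal P$ in some finite network made only of copies of that
bus. So if every such network has some Lyapunov function that strictly
decreases on $\mathcal P$, then every such network has one in the
family. Second, a grid code defined by phase inequalities guarantees
convergence on $\mathcal P$ exactly when all compliant buses share one
Popov multiplier. A code based on a single multiplier is thus valid only
if this multiplier has the phase of a Popov multiplier.

The proof rests on two facts that may be useful elsewhere. On
$\mathcal P$, the cross-spectra of an angle and its sine (over odd
harmonics) obey no linear constraints besides energy conservation and
the sector inequality. Also, a feedback system with an arbitrary
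rational positive definite coupling matrix, which would seem to need
ideal transformers, is contained exactly in a finite network of ordinary
lines.

The closest earlier results are converse theorems in robust control.
Colgate and Hogan \cite{Colgate} showed that passivity is necessary for
stability against all passive linear environments. Khong and van der
Schaft \cite{KvdS} proved input-output versions with nonlinear
environments, using the lossless S-procedure of \cite{MT}. Kharitenko
and Scherer \cite{KS} showed in discrete time that the Zames--Falb test
becomes exact when the plant is replicated and closed through a
multivariable nonlinearity. In these works the destabilizing element is
designed for the purpose, and the nonlinear results conclude that no
uniform gain bound exists. Here the nonlinearity is fixed, only the graph
and its weights are chosen, and the conclusion is a periodic solution of
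the unforced equations. We borrow from \cite{MT,KS} the idea of turning
a dual certificate into signals by averaging over time shifts.

The paper is organized as follows. Section~\ref{sec:model} describes the
model. Section~\ref{sec:complete} states the completeness theorem, and
Section~\ref{sec:construct} constructs the oscillating networks.
Section~\ref{sec:codes} treats grid codes and
Section~\ref{sec:examples} works out three examples.
Sections~\ref{sec:discussion} and~\ref{sec:path} discuss the scope of
the results and the questions left open. The longer proofs are collected
in the Appendix.

\section{Transient Stability with High-Order Bus Models}\label{sec:model}

A \emph{bus model} is a proper real rational function $p(s)$ with all
poles in the open left half-plane and with $p(0)>0$. It maps the power
imbalance per unit of rating to the frequency deviation. The transfer
function from imbalance to angle is
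\begin{equation}
G(s)=p(s)/s .
\end{equation}
The classical machine has $p=1/(ms+d)$. Governors, turbines and droop
filters give higher orders.

A \emph{network} is a finite connected graph with line set $\mathcal E$,
line weights $b_{kj}=b_{jk}>0$, ratings $r_k>0$, injections $P_k$, and a
bus model $p_k$ at each node. With a minimal realization of $p_k$ and
with $\delta_{kj}=\delta_k-\delta_j$, its dynamics are
\begin{equation}\label{eq.net}
\begin{aligned}
\dot z_k&=A_kz_k+B_kw_k,\qquad \dot\delta_k=C_kz_k+D_kw_k,\\
r_kw_k&=P_k-\sum_j b_{kj}\sin\delta_{kj}.
\end{aligned}
\end{equation}
The constant voltage magnitudes are absorbed into $b_{kj}$. An
\emph{operating point} is a solution $\delta^*$ of
$\sum_jb_{kj}\sin\delta^*_{kj}=P_k$ with $|\delta^*_{kj}|<\pi/2$ on all
lines. The network is \emph{unloaded} if $P=0$ and $\delta^*=0$.
Following \cite{VT}, let
\begin{equation}
\mathcal P=\{\,|\delta_{kj}+\delta_{kj}^*|<\pi
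\text{ for all }\{k,j\}\in\mathcal E\,\}.
\end{equation}
On the closure $\overline{\mathcal P}$ we have
\begin{equation}\label{eq.sector}
\sigma_{kj}:=(\delta_{kj}-\delta_{kj}^*)
(\sin\delta_{kj}-\sin\delta_{kj}^*)\ge0,
\end{equation}
with equality only at $\delta_{kj}=\delta_{kj}^*$ and at
$\delta_{kj}=\pm\pi-\delta_{kj}^*$.

We call a network \emph{convergent on $\mathcal P$} if, at every
operating point, each trajectory that remains in $\overline{\mathcal P}$
for $t\ge0$ converges to an equilibrium. This means that $z$ and
$\dot\delta$ tend to zero and that the line angles tend to a solution of
the power flow equations. By \eqref{eq.sector}, the only such solution
in the open polytope is $\delta^*$. This is the property on which the
method of \cite{VT} is built. Once it holds, assessing a contingency
reduces to showing that the trajectory stays away from the boundary of
$\mathcal P$.

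\section{Completeness of the Family of Lyapunov Functions}\label{sec:complete}

Let $H,K\ge0$ be scalars, not both zero. We say that $H+Ks$ is a
\emph{Popov multiplier} of the bus if
\begin{equation}\label{eq.popov}
\RE\big[(H+\ii\omega K)\,G(\ii\omega)\big]\ge0
\quad\text{for all }\omega>0 .
\end{equation}
By the positive real lemma, this is equivalent to a linear matrix
inequality whose size depends only on the order of the bus. Write
$x_k=(\delta_k-\delta_k^*,z_k)$. The members of the family that we need
are
\begin{align}\label{eq.V}
V={}&\frac12\sum_k r_k\,x_k^TQ_kx_k\nonumber\\
&-K\sum_{\{k,j\}\in\mathcal E}b_{kj}
\big(\cos\delta_{kj}+\delta_{kj}\sin\delta_{kj}^*\big).
\end{align}

\begin{proposition}\label{prop.suff}
Suppose that all buses of a network have a common Popov multiplier
$H+Ks$. Then there are matrices $Q_k\succeq0$, depending only on $p_k$,
$H$ and $K$, such that $\dot V\le-H\sum b_{kj}\sigma_{kj}\le0$ on
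$\overline{\mathcal P}$. The network is convergent on $\mathcal P$.
\end{proposition}

The construction of $V$ is classical \cite{Willems70,VT,ML}. We give the
proof in Appendix~\ref{app.suff} because we need convergence without any
strictness in \eqref{eq.popov}. The central result of this paper is the
converse.

\begin{theorem}\label{thm.main}
For a bus model $p$ the following are equivalent.
\begin{enumerate}
\item[(i)] The bus has a Popov multiplier.
\item[(ii)] Every network whose buses all have the model $p$ is
convergent on $\mathcal P$.
\item[(iii)] No unloaded network whose buses all have the model $p$ and
rating $1$ has a nonconstant periodic solution with
$|\delta_{kj}(t)|<\pi$ for all lines and all $t$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop.suff} gives (i)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(iii) is immediate. The implication
(iii)$\Rightarrow$(i) is proved in the next section.

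No function can strictly decrease along a periodic solution. The theorem
therefore leaves only two cases. Either \eqref{eq.V} serves all networks
built from the bus, or one of these networks has no strictly decreasing
function on $\mathcal P$ at all. In the second case, neither polynomial
certificates of high degree, nor dynamic multipliers, nor certificates
tailored to the topology can prove convergence on $\mathcal P$.

\section{Construction of Oscillating Networks}\label{sec:construct}

Throughout this section the bus has no Popov multiplier. We first solve
a harmonic balance equation on average over many lines. We then turn the
solution into an exact periodic solution of a system with a matrix
coupling, and finally realize that system on a graph.

\subsection{Averaged harmonic balance}

A \emph{waveform} is a real trigonometric polynomial
$y(t)=\sum_h\hat y_he^{\ii ht}$ that contains only odd harmonics and
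satisfies $\max|y|<\pi$. Its \emph{cross-spectrum} is the finitely
supported sequence
\begin{equation}
\Phi_h(y)=\overline{\hat y_h}\;\widehat{(\sin y)}_h,
\qquad h=1,3,5,\dots
\end{equation}
Let $\langle f,g\rangle$ be the mean of $fg$ over a period. The sector
inequality and the conservation of energy read
\begin{align}
\langle y,\sin y\rangle&=2\textstyle\sum_h\RE\Phi_h(y)\ge0,
\label{eq.virial}\\
\langle \dot y,\sin y\rangle&=2\textstyle\sum_hh\IM\Phi_h(y)=0.
\label{eq.energy}
\end{align}
For odd $d$, let $\mathcal S_d$ be the real vector space of complex
sequences $(\Phi_h)$ that vanish for $h>d$ and satisfy
$\sum_hh\IM\Phi_h=0$. Let $\mathcal C_d\subset\mathcal S_d$ be the convex
cone generated by the cross-spectra of waveforms of degree at most $d$.
Put $\mathcal S=\bigcup_d\mathcal S_d$. In Appendix~\ref{app.cone} we
show that \eqref{eq.virial} and \eqref{eq.energy} are the only
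constraints.

\begin{lemma}\label{lem.cone}
If $\Phi\in\mathcal S$ and $\sum_h\RE\Phi_h>0$, then $\Phi$ is an
interior point of $\mathcal C_d$ in $\mathcal S_d$ for all large odd $d$.
\end{lemma}

We now turn to the bus. Inequality \eqref{eq.popov} cannot hold with
$H\ge0$ and $K<0$ either. For $H=0$ this is clear as $\omega\to0$. For
$H>0$ the function $(H+Ks)G$ would be positive real and would vanish at
$s=-H/K>0$, which is impossible. Put $Y=1/G$. Where $G\ne0$, inequality
\eqref{eq.popov} says that $H\RE Y+K\omega\IM Y\ge0$. Hence the vectors
\[
\big(\RE Y(\ii\omega),\ \omega\IM Y(\ii\omega)\big),\qquad \omega>0,
\]
together with $(1,0)$, lie in no closed half-plane bounded by a line
through the origin. Finitely many of them then generate the plane as a
convex cone, and this remains true if the frequencies are moved slightly.
Choose a small $\nu>0$ such that no odd multiple of $\ii\nu$ is a zero of
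$G$, move the frequencies to odd multiples of $\nu$, and write
$Y_h=Y(\ii h\nu)$. Then $\IM Y_h$ takes both signs. Expressing $(-1,0)$
as a nonnegative combination gives a finitely supported $\lambda\ge0$
with
\[
\sum_h\lambda_h\RE Y_h<0,\qquad \sum_h h\lambda_h\IM Y_h=0 .
\]

By Lemma~\ref{lem.cone}, the sequence $(-\lambda_hY_h)$ is interior to
$\mathcal C_d$ for some $d$. We take $d$ so large that $\IM Y_h$ takes
both signs for $h\le d$. We can then increase $\lambda$ slightly, keeping
the second relation, so that $\lambda_h>0$ for all odd $h\le d$. An
interior point of a cone is a combination, with positive coefficients, of
generators that span the space. So there are waveforms $y_1,\dots,y_L$ of
degree at most $d$, whose cross-spectra span $\mathcal S_d$, and weights
$\beta_l>0$ such that
\begin{equation}\label{eq.balance}
\sum_{l=1}^L\beta_l\Phi_h(y_l)+\lambda_hY_h=0,\qquad h=1,3,\dots,d .
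\end{equation}

\subsection{An exact periodic solution with matrix coupling}

Equation \eqref{eq.balance} ignores the harmonics of $\sin y_l$ above
$d$. These can be made to cancel almost completely by using many time
shifts of each waveform. The remaining error is removed in
Appendix~\ref{app.exact} by the implicit function theorem.

\begin{lemma}\label{lem.exact}
Under the conditions just obtained, there are an integer $m\ge2$, a
symmetric positive definite matrix $S\in\mathbb Q^{m\times m}$, weights
$\beta_1,\dots,\beta_m>0$, and a nonzero continuous periodic function
$y:\mathbb R\to(-\pi,\pi)^m$ with $y(t+\pi/\nu)=-y(t)$, such that
\begin{equation}\label{eq.lure}
y=-G\big[S\operatorname{diag}(\beta)\sin y\big].
\end{equation}
Here $G$ multiplies the Fourier coefficient at frequency $h\nu$ by
$G(\ii h\nu)$.
\end{lemma}

\subsection{Realization by ordinary lines}

The matrix $S$ is not related to any graph. To realize it, we place buses
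at the points of a lattice and choose their ratings like a Gaussian
density with precision matrix proportional to $S$. We need one property
of the Gaussian, its linear conditional means, to hold exactly on a
finite set. Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of
$\mathbb Z^m$.

\begin{lemma}\label{lem.lattice}
Let $S\in\mathbb Q^{m\times m}$ be symmetric and positive definite. There
are a finite set $X\ni0,\mathbf e_1,\dots,\mathbf e_m$, consisting of all
integer points of a convex body, and a function $r$ that is positive on
$X$ and zero elsewhere, such that for all $x\in\mathbb Z^m$ and all $k$,
\begin{equation}\label{eq.rows}
\sum_{n\in\mathbb Z}r(x+n\mathbf e_k)\,
\big(S(x+n\mathbf e_k)\big)_k=0 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app.lattice}. In Fourier terms,
\eqref{eq.rows} asks for vanishing normal derivatives on an arrangement
of hyperplanes, as for the quasi-invariants of \cite{CV}. The difficulty
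is to have both positivity and finite support. Since \eqref{eq.rows} is
homogeneous with rational coefficients, $r$ can be taken integer valued.

Put a bus of rating $r(x)$ at each $x\in X$. Whenever $x$ and
$x-\mathbf e_k$ both lie in $X$, join them by a line of weight
\begin{equation}\label{eq.weights}
b_k(x)=\beta_k\sum_{n\ge0}r(x+n\mathbf e_k)\,
\big(S(x+n\mathbf e_k)\big)_k .
\end{equation}
The points of $X$ in direction $\mathbf e_k$ form an unbroken segment.
Along it $(Sx)_k$ is strictly increasing and has weighted mean zero.
Hence \eqref{eq.weights} is positive when both endpoints lie in $X$, and
is zero otherwise.

Set all injections to zero and, with $y$ from Lemma~\ref{lem.exact},
define
\begin{equation}
\delta_x(t)=x^Ty(t).
\end{equation}
Every line in direction $k$ then has the angle $y_k(t)\in(-\pi,\pi)$. The
power leaving bus $x$ is
\[
\sum_k\big[b_k(x)-b_k(x+\mathbf e_k)\big]\sin y_k
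=r(x)\,x^TS\operatorname{diag}(\beta)\sin y .
\]
Thus $w_x=-x^TS\operatorname{diag}(\beta)\sin y$, and \eqref{eq.lure}
gives $\delta_x=Gw_x$. Taking for $z_x$ the periodic response to $w_x$,
we obtain a periodic solution of \eqref{eq.net}.

Keep only the connected component of $0$. It contains every
$\mathbf e_k$, so the solution is nonconstant. Finally, split bus $x$
into $r(x)$ buses of rating $1$ that move together, and divide each line
equally among all pairs of copies of its endpoints. This network violates
(iii), and Theorem~\ref{thm.main} is proved.

\section{Screening of Devices by Grid Codes}\label{sec:codes}

Real networks contain many kinds of buses, and a grid code constrains all
of them at once. Let $M_1,\dots,M_q$ be real rational functions with no
poles at the points $\ii\omega$, $\omega>0$. We call a bus
\emph{compliant} if
\begin{equation}\label{eq.code}
\RE\big[M_j(\ii\omega)G(\ii\omega)\big]>0
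\quad\text{for all }\omega>0\text{ and all }j .
\end{equation}
This covers passivity ($M=s$), a general shared multiplier, and
frequency-dependent windows for the phase of $G$.

\begin{theorem}\label{thm.code}
Suppose that some bus is compliant. Then every network of compliant
buses, identical or not, is convergent on $\mathcal P$ if and only if all
compliant buses have a common Popov multiplier. For $q=1$ this holds if
and only if, for some $H,K\ge0$, the number $M_1(\ii\omega)$ is a positive
multiple of $H+\ii\omega K$ for every $\omega>0$.
\end{theorem}

Sufficiency is Proposition~\ref{prop.suff}. For necessity we construct in
Appendix~\ref{app.code} a single compliant bus that has no Popov
multiplier, and apply Theorem~\ref{thm.main}. A code with one multiplier
that must be valid on $\mathcal P$ for all line strengths thus has one
design parameter, the ratio $K/H\in[0,\infty]$.

\section{Examples}\label{sec:examples}

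\subsection{Classical machine}

For $p=1/(ms+d)$ the left side of \eqref{eq.popov} equals
$(Kd-Hm)/(d^2+m^2\omega^2)$. The Popov multipliers are those with
$Hm\le Kd$, and $H=0$ gives the energy function. The functions
\eqref{eq.V} are of the form used in \cite{VT}.

\subsection{Machine behind a reactance}

Let a machine with any bus model $p_0$, and $G_0=p_0/s$, be connected
through a linearized internal reactance $\chi>0$. Let its terminal carry a
frequency-dependent load with coefficient $\varepsilon>0$, as in
\cite{BH}. Seen from the terminal,
\[
Y=\varepsilon s+\frac1{\chi+G_0},\qquad
p=\frac{\chi s+p_0}{1+\varepsilon(\chi s+p_0)} .
\]
This is a bus model when $\varepsilon\|p_0\|_{H^\infty}<1$. On the
imaginary axis,
\begin{multline*}
H\RE Y+K\omega\IM Y\\
=K\varepsilon\omega^2+
\frac{H\chi+\RE[(H+\ii\omega K)G_0]}{|\chi+G_0|^2}.
\end{multline*}
It follows that all networks of such buses are convergent on
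$\mathcal P$, for all small $\varepsilon$, if and only if
\begin{equation}\label{eq.finite}
H\chi+\RE\big[(H+\ii\omega K)G_0(\ii\omega)\big]\ge0
\quad\text{for all }\omega>0
\end{equation}
holds for some nonzero pair $H,K\ge0$. Indeed, \eqref{eq.finite} implies
\eqref{eq.popov}. If \eqref{eq.finite} fails for every pair, then by
compactness finitely many frequencies exclude all normalized pairs, and
they still do so for small $\varepsilon$.

Condition \eqref{eq.finite} is the Popov test for the sector
$[0,1/\chi]$. It is the frequency-domain form of the inequality of
\cite{VT} for one machine tied to an infinite bus. So the two-bus test
decides the question for networks of every size.

\subsection{Droop control with lead compensation}\label{sec:lead}

Let $p(s)=\big((1+\mu s)/(1+s)\big)^3$ with $\mu\ge1$. The phase of
$G(\ii\omega)$ is at least $-\pi/2$, and its maximum is
\[
3\arcsin\frac{\mu-1}{\mu+1}-\frac\pi2<\pi .
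\]
The Nyquist curve never meets the negative real axis. Hence every network
of these buses is small-signal stable at every operating point, for every
$\mu$.

For $\mu\le7+4\sqrt3$ the maximum is at most $\pi/2$, and $(H,K)=(1,0)$ is
a Popov multiplier. For larger $\mu$ the phase enters $(\pi/2,\pi)$. A
Popov multiplier adds a phase in $[0,\pi/2]$, so none exists. By
Theorem~\ref{thm.main}, periodic solutions inside $\mathcal P$ occur in
some network exactly when $\mu>7+4\sqrt3$.

The same example shows that the angle limit $\pi$ in (iii) cannot be
lowered. Fix $0<\gamma<\pi$ and put $g=\sin\gamma/\gamma$. Choose
$\mu>7+4\sqrt3$ such that the phase of $G$ never exceeds
$\pi/2+\arctan(g/2)$. Consider a periodic solution of an unloaded network
with $|\delta_{kj}|\le\gamma$. Let $\mathcal M$ be the real Fourier
multiplier that equals $1-\ii g/2$ at the positive frequencies where
$\RE G<0$, and equals $1$ at the other nonnegative frequencies. Then
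$\RE(\mathcal MG)\ge0$ and $\|\mathcal M-I\|\le g/2$ on $L^2$. Each $w_k$
has mean zero, so
\begin{align*}
0\le\sum_kr_k\langle w_k,\mathcal M\delta_k\rangle
&=-\sum_{\mathcal E}b_{kj}
\langle\sin\delta_{kj},\mathcal M\delta_{kj}\rangle\\
&\le-\frac g2\sum_{\mathcal E}b_{kj}
\langle\delta_{kj},\delta_{kj}\rangle .
\end{align*}
The solution is therefore constant, although the bus has no Popov
multiplier.

\section{Discussion of the Results}\label{sec:discussion}

The polytope $\mathcal P$ was introduced in \cite{VT} as the region where
a convenient bound holds. Theorem~\ref{thm.main} and the last example give
it a second meaning. In unloaded networks, $\pi$ is the only angle limit
$\gamma\le\pi$ at which that bound, together with the energy integral,
captures everything that matters about the sine. The reason appears in
Appendix~\ref{app.cone}. A line can rest at the angle $\pi$ while carrying
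no power, and can then return to small angles. A multiplier with memory
would correlate these two episodes with either sign, so only the
multipliers $H+Ks$ remain valid.

The theorem concerns the existence of a certificate on $\mathcal P$. It
does not say that the sublevel sets of \eqref{eq.V} fill the region of
attraction. It also concerns all networks at once. A bus without a Popov
multiplier may behave well in a particular network, or under relays that
act well before the angle $\pi$.

\section{Path Forward}\label{sec:path}

Several questions remain open. The construction gives no useful bound on
the number of buses and does not control the stability of the periodic
solution. It uses strong lines, so it does not establish necessity when
the total line weight at each bus is bounded in advance, as in
\cite{ML,PM}. In \eqref{eq.finite} the role of such a bound is played by a
linear reactance inside the bus.

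The lattice construction also requires all buses to share one linear
model. Theorem~\ref{thm.code} overcomes this for classes defined by phase
inequalities. We have not proved that two given bus models without a
common multiplier can always be made to oscillate together. Nonlinear
devices, voltage dynamics and line losses are likewise outside the present
results.

\appendices

\section{Proof of the Decay and Convergence in $\mathcal P$}\label{app.suff}

Put $u_k=\delta_k-\delta_k^*$. The function $(H+Ks)G_k$ is the sum of
$Hp_k(0)/s$ and a stable proper function. By \eqref{eq.popov} it is
positive real. Its realization with state $x_k$ is controllable because
$p_k(0)\ne0$. We apply the positive real lemma \cite{Anderson} to the
minimal realization obtained by factoring out the unobservable states.
This gives $Q_k\succeq0$ and a linear form $\ell_k$ with
\begin{equation}\label{eq.kyp}
\frac d{dt}\,\frac12x_k^TQ_kx_k
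=w_k(Hu_k+K\dot u_k)-\ell_k(x_k,w_k)^2 .
\end{equation}
Multiply by $r_k$, sum over $k$, and use
$r_kw_k=-\sum_jb_{kj}(\sin\delta_{kj}-\sin\delta_{kj}^*)$. We get
\[
\dot V=-H\sum_{\mathcal E}b_{kj}\sigma_{kj}-\sum_kr_k\ell_k^2 .
\]
Along a trajectory in $\overline{\mathcal P}$ the line angles, $w$, $z$
and $\dot\delta$ are bounded, and $V$ is bounded below.

If $H>0$, each $\sigma_{kj}$ is integrable and Lipschitz in time, so it
tends to zero. Each line angle then tends to one of the three zeros of
\eqref{eq.sector}. Hence $w\to0$, and so $z\to0$ and $\dot\delta\to0$.

If $H=0$, the minimal state in \eqref{eq.kyp} is $z_k$, so $V$ depends
only on $z$ and the line angles. By LaSalle's principle the limit set
consists of trajectories, bounded on $\mathbb R$, on which every $\ell_k$
vanishes. The transfer function from $w_k$ to $\ell_k$ has squared modulus
$K\RE p_k(\ii\omega)$ and is not identically zero. So $w_k$ satisfies a
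nontrivial homogeneous linear differential equation with constant
coefficients. Being bounded, it is a finite sum of exponentials
$e^{\ii\omega t}$ with real $\omega$. The same then holds for $z_k$, for
$\dot\delta_k$, and for the bounded functions $\delta_{kj}$.

We use the following form of Borel's theorem \cite{YangYi}. Let $f_n$ be
finitely many entire functions of finite order, and let $g_n$ be entire
functions no two of which differ by a polynomial. If
$\sum_nf_ne^{g_n}\equiv0$, then all $f_n$ vanish. Apply this to
\[
r_kw_k-P_k+\sum_j\frac{b_{kj}}{2\ii}
\big(e^{\ii\delta_{kj}}-e^{-\ii\delta_{kj}}\big)\equiv0,
\]
after grouping the exponents that differ by constants. The remaining
differences are nonconstant and bounded on $\mathbb R$, so they are not
polynomials. The group with constant exponent shows that $w_k$ is
constant.

Then $\dot\delta_k=p_k(0)w_k$ is constant, and it is the same for all $k$
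because the line angles are bounded. Since $\sum_kr_kw_k=0$, we get $w=0$.
So the limit set consists of equilibria. At an equilibrium
$\sum b_{kj}\sigma_{kj}=-\sum r_kw_ku_k=0$, which leaves finitely many
possibilities in $\overline{\mathcal P}$. The limit set is connected, so
it is a single point.

\section{Proof of the Description of the Cone}\label{app.cone}

Let $e_h$ be the sequence with $1$ at position $h$ and zeros elsewhere,
and let $v_h=\ii(2e_1+e_h-e_{h+2})$. The $e_h$ with $h\le d$ and the $v_h$
with $h\le d-2$ form a basis of $\mathcal S_d$. Write
$\mathcal C=\bigcup_d\mathcal C_d$, and let $J_n$ denote the Bessel
functions.

\emph{Step 1: an interior point.} We show that for some $c>0$ and all odd
$h$,
\begin{equation}\label{eq.core}
e_1\pm c\,e_h\in\mathcal C_h,\qquad
e_1\pm c\,v_h\in\mathcal C_{h+2}.
\end{equation}
An average of cross-spectra over a phase $\phi$ lies in the cone, because
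it lies in the convex hull of a compact subset of a finite-dimensional
space. Averaging over $t$ and $\phi$ is the same as treating $t$ and
$\theta=ht+\phi$ as independent uniform angles.

The waveform $\cos ht$ has cross-spectrum $\frac12J_1(1)e_h$, so
$e_h\in\mathcal C_h$. For $h\ge3$ and $a=1/10$, the waveform
$3\cos t+a\cos\theta$ has average cross-spectrum
\[
\tfrac32J_1(3)J_0(a)\,e_1+\tfrac a2J_1(a)J_0(3)\,e_h .
\]
Since $J_1(3)>0>J_0(3)$, the first part of \eqref{eq.core} follows.

For $h\ge3$ and small $a>0$, take
\[
y=\cos t+a\cos\theta+a\cos(\theta+2t+\pi/2).
\]
Its average cross-spectrum is
$\alpha_0e_1+\alpha_1e_h+\alpha_2e_{h+2}$. The coefficients are means over
$(t,\theta)$ and do not depend on $h$. Expanding in $a$,
\[
\alpha_1=\tfrac{a^2}4\big(J_0(1)-\ii J_2(1)\big)+O(a^3),
\]
so we can fix $a$ with $\IM\alpha_1\ne0$. Identity \eqref{eq.energy} holds
for every odd $h\ge3$. This forces $\IM\alpha_2=-\IM\alpha_1$ and
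$\IM\alpha_0=2\IM\alpha_1$. The average is therefore $(\IM\alpha_1)v_h$
plus a real sequence.

For $h=1$ take $y=\cos t+a\sin3t$. Then
$\Phi_3=-\frac{\ii a}2J_3(1)+O(a^2)$, so $\Phi(y)$ is a nonzero multiple
of $v_1$ plus a real sequence. Reversing time conjugates a cross-spectrum,
so both signs of $v_h$ occur in all cases. By the first part of
\eqref{eq.core}, the real parts can be cancelled at the cost of a multiple
of $e_1$ that does not depend on $h$. This proves \eqref{eq.core}. In
particular, $e_1$ is interior to $\mathcal C_d$ for every $d$.

\emph{Step 2: the dual cone.} Let $\ell$ be a linear functional on
$\mathcal S$ that is nonnegative on $\mathcal C$. Write
$\ell(\Phi)=2\RE\sum_h\overline{M_h}\Phi_h$, where we may take
$\IM M_1=0$. By \eqref{eq.core}, both $\RE M_h$ and
$\IM(M_{h+2}-M_h)$ are bounded. Hence $M_h=O(h)$.

Call a function or distribution \emph{antiperiodic} if a shift by $\pi$
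changes its sign. The sequence $M_h$, with $M_{-h}=\overline{M_h}$,
defines a Fourier multiplier $\mathcal M$ on antiperiodic distributions,
and $\ell(\Phi(y))=\langle\sin y,\mathcal My\rangle$. Approximating by
waveforms in $C^2$, we get
\begin{equation}\label{eq.dual}
\langle\sin y,\mathcal My\rangle\ge0
\end{equation}
for all smooth antiperiodic $y$ with $|y|\le\pi$.

Let $I=[-\tau,\tau]$ with $0<\tau<\pi/2$. Let $y_*$ equal $\pi$ on $I$,
$-\pi$ on $I+\pi$, and $0$ elsewhere. Let $y_\epsilon$ be an even
mollification of $y_*$ with $|y_\epsilon|\le\pi$. Then
$\sin y_\epsilon\to0$ in $L^2$. Since $y_\epsilon$ is even, its
cross-spectrum is real, and so
\[
|\langle\sin y_\epsilon,\mathcal My_\epsilon\rangle|
\le\sup_h|\RE M_h|\;\|y_\epsilon\|_2\|\sin y_\epsilon\|_2\to0 .
\]
Let $f$ be smooth and antiperiodic, with support disjoint from $I$ and
$I+\pi$. For small $\epsilon$ and $\eta$ we have
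$\sin(y_\epsilon+\eta f)=\sin y_\epsilon+\sin\eta f$. Apply
\eqref{eq.dual} to $y_\epsilon+\eta f$ and let $\epsilon\to0$:
\[
\langle\sin\eta f,\mathcal My_*\rangle
+\eta\langle\sin\eta f,\mathcal Mf\rangle\ge0 .
\]
Dividing by $|\eta|$ and letting $\eta\to0$ from both sides gives
$\langle f,\mathcal My_*\rangle=0$.

Now divide by $\tau$ and let $\tau\to0$. With $\mathbf d$ the Dirac mass
at $0$ minus the Dirac mass at $\pi$, we find that $\mathcal M\mathbf d$
is supported in $\{0,\pi\}$. It is therefore a finite real combination of
derivatives of $\mathbf d$, so $M_h$ is a real polynomial in $\ii h$. As
$M_h=O(h)$ and $\IM M_1=0$, it is a real constant. Thus $\ell$ is a
nonnegative multiple of $\sum_h\RE\Phi_h$.

\emph{Step 3: separation.} The convex cone $\mathcal C$ has the algebraic
interior point $e_1$. By the Hahn--Banach theorem, for each
$\Phi\in\mathcal S\setminus\mathcal C$ there is a nonzero functional that
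is nonnegative on $\mathcal C$ and nonpositive at $\Phi$. By Step~2,
$\sum_h\RE\Phi_h\le0$ for such $\Phi$. So if $\sum_h\RE\Phi_h>0$, then
$\Phi-\epsilon e_1\in\mathcal C_d$ for some $\epsilon>0$ and all large
$d$. Adding the interior point $\epsilon e_1$ proves
Lemma~\ref{lem.cone}.

\section{Proof of the Existence of an Exact Periodic Solution}\label{app.exact}

Rescale time so that the period is $2\pi$, and put $G_h=G(\ii h\nu)$ and
$\lambda_{-h}=\lambda_h$. Since $G$ is strictly proper,
$\sum_{h\text{ odd}}|G_h|^2<\infty$. Let $\mathcal X$ be the Banach space
of continuous antiperiodic functions. For $y\in\mathcal X^L$,
$\beta\in\mathbb R^L$ and a bounded operator $T$ on $\mathcal X^L$, define
the $C^1$ map
\[
\mathcal F(y,\beta;T)=y+T\big[(\beta_l\sin y_l)_l\big].
\]
Denote the data of \eqref{eq.balance} by $y^0,\beta^0$. Let $T_\infty$
annihilate the harmonics $|h|>d$ and act on the others by
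\begin{equation}\label{eq.Tinf}
\widehat{(T_\infty f)}_{l,h}=\frac{G_h}{\lambda_h}\,\hat y^0_{l,h}
\sum_{l'}\overline{\hat y^0_{l',h}}\;\hat f_{l',h}.
\end{equation}
Equation \eqref{eq.balance} gives $\mathcal F(y^0,\beta^0;T_\infty)=0$.

\emph{Step 1: the derivative in $(y,\beta)$ is onto.} For
$\zeta=(\zeta_1,\zeta_3,\dots,\zeta_d)$ with complex entries, let
$y^\zeta$ have the coefficients $\zeta_h\hat y^0_{l,h}$ for $h>0$. These
functions form a finite-dimensional space $\mathcal U$ that contains the
range of $T_\infty$. The derivative in $y$ is the identity modulo
$\mathcal U$. So it is enough to show that the derivative maps
$\mathcal U\times\mathbb R^L$ onto $\mathcal U$.

For $\zeta$ near $(1,\dots,1)$ we have
$\mathcal F(y^\zeta,\beta;T_\infty)=y^{\zeta'}$, where
\[
\zeta'_h=\frac{G_h}{\lambda_h\overline{\zeta_h}}
\Big[\lambda_hY_h|\zeta_h|^2+\sum_l\beta_l\Phi_h(y^\zeta_l)\Big].
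\]
The bracket vanishes at the base point and the factor in front is nonzero,
so it suffices to differentiate the bracket. Variations of $\beta$ give
all of $\mathcal S_d$, which has real codimension one. By
\eqref{eq.energy}, the functional $\sum_hh\IM(\cdot)_h$ takes the bracket
to $\sum_hh\lambda_h|\zeta_h|^2\IM Y_h$. This has a nonzero derivative
because some $\IM Y_h\ne0$. Hence the derivative is onto.

Its kernel is finite-dimensional and so has a closed complement. By the
implicit function theorem, for every $T$ close enough to $T_\infty$ in
norm, $\mathcal F(\cdot,\cdot\,;T)$ has a zero near $(y^0,\beta^0)$. At
this zero $y\ne0$, $\max|y_l|<\pi$ and $\beta_l>0$.

\emph{Step 2: finitely many time shifts.} Let $N>2d$ and
$\theta_n=2\pi n/N$ for $n\in\mathbb Z_N$. Define a matrix of size $m=LN$
by
\[
S_{(l,n),(l',n')}=\frac1N\sum_{|h|\le d,\ h\text{ odd}}
\frac{\hat y^0_{l,h}\overline{\hat y^0_{l',h}}}{\lambda_h}
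\,e^{\ii h(\theta_n-\theta_{n'})}.
\]
It is real, symmetric and positive semidefinite, and it depends on $n,n'$
only through $n-n'$. For any matrix $S$ with this last property, put
\[
(T_Sf)_l=G\Big[\sum_{l',n'}S_{(l,0),(l',n')}\,
f_{l'}(\cdot+\theta_{n'})\Big].
\]
For the matrix above, the sum over $n'$ keeps, at the harmonic $h'$, only
the terms with $h\equiv h'\pmod N$. So $T_S$ agrees with \eqref{eq.Tinf}
for $|h'|\le d$ and vanishes for $d<|h'|<N-d$. On the remaining harmonics
its symbol is at most a constant times $|G_{h'}|$, uniformly in $N$. By
the Cauchy--Schwarz inequality,
\[
\|T_S-T_\infty\|\le\text{const}\cdot
\Big(\sum_{|h|\ge N-d,\ h\text{ odd}}|G_h|^2\Big)^{1/2}\to0 .
\]

Fix a large $N$. Add a small multiple of the identity to $S$ and round the
entries to rationals, preserving the symmetry and the dependence on
$n-n'$. The new matrix is positive definite, and $T_S$ is still close to
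$T_\infty$. Let $(y,\beta)$ be the zero given by Step~1. Then
$y_{(l,n)}(t)=y_l(t+\theta_n)$ and $\beta_{(l,n)}=\beta_l$ satisfy the
rows $(l,0)$ of \eqref{eq.lure}. The other rows are time shifts of these.
This proves Lemma~\ref{lem.exact}.

\section{Proof of the Existence of Balanced Ratings}\label{app.lattice}

A wide truncated Gaussian satisfies \eqref{eq.rows} up to an exponentially
small error. We move this error toward the origin by adding positive mass
only. Near the origin the Gaussian is large enough to absorb a correction
of either sign.

\emph{Notation.} Choose $c_1,\dots,c_m\in\mathbb R^m$ with Gram matrix
$S$, and identify $x$ with $\xi=\sum_kx_kc_k$. Then
$(Sx)_k=c_k\cdot\xi$. For the induction we work on any coset
$\Gamma=\xi_0+\sum_k\mathbb Zc_k$, where $\xi_0$ is a rational combination
of the $c_k$. Let $B_R$ be the ball of radius $R$ about the origin.

For $J\subset\{1,\dots,m\}$, let $\Pi_J$ be the orthogonal projection onto
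the span of $\{c_k:k\in J\}$. There is $\kappa\ge1$ with
\begin{equation}\label{eq.kappa}
|\Pi_{J\cup J'}\xi|\le\kappa\big(|\Pi_J\xi|+|\Pi_{J'}\xi|\big)
\end{equation}
for all $J,J',\xi$, because both sides are seminorms with the same kernel.

A \emph{$J$-sheet} is a set $\xi+\sum_{k\in J}\mathbb Zc_k\subset\Gamma$,
and its \emph{center} is $\xi-\Pi_J\xi$. A \emph{row} of direction $k$ is
a $\{k\}$-sheet. The center of a row $\ell$ is denoted by $\xi_\ell$, and
its \emph{distance} is $|\xi_\ell|$. For a finitely supported
$f:\Gamma\to\mathbb R$, the \emph{defect} on a row $\ell$ of direction $k$
is
\[
\partial f(\ell)=\sum_{\xi\in\ell}f(\xi)\,c_k\cdot\xi .
\]
The row is \emph{defective} if this is nonzero. Condition \eqref{eq.rows}
says that $\partial r=0$. Norms of functions and of defects are $\ell^1$
norms. The symbol $\Psi(R)$ stands for any bound of the form
$\exp(C\log^C(3R))$, with $C$ depending only on $S$ and $\Gamma$. A
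product of $O(\log 3R)$ such bounds is again of this form.

We prove the following by induction on $m$. Lemma~\ref{lem.lattice} is
obtained in Step~4.

\emph{Claim.} There is $C$ with the following property. If $R\ge1$ and all
defective rows of $f$ have distance at most $R$, then there is $g\ge0$,
supported in $B_{CR}$, with $\partial(f+g)=0$ and
$\|g\|\le\Psi(R)\|\partial f\|$.

For $m=1$ there is one row. It suffices to put mass at one of two fixed
points on opposite sides of the origin, and the lemma holds with $r=1$ on
$\{-1,0,1\}$. Now let $m\ge2$.

For a nonempty proper subset $J$, the projection $\Pi_J$ maps each
$J$-sheet onto a rational coset of $\sum_{k\in J}\mathbb Zc_k$. It
preserves the defects of the rows contained in the sheet. Since $S$ is
rational, only finitely many cosets arise. So the Claim holds in all these
sheets, with distances measured from the center of the sheet and with
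common constants. Let $C_0$ be the constant for the support.

\emph{Step 1: a convex body with flat pieces.} Put $t_0=0$ and
$t_{n+1}=t_n+\kappa^2(\sqrt{t_n}+\sigma)^2+\sigma^2$, where $\sigma>0$ is
so small that $t_m\le3/4$. Define
\[
W(\xi)=\max_J\big(|\xi-\Pi_J\xi|^2+t_{|J|}\big),\qquad
\Omega=\{W\le1\},
\]
where $J$ runs over all subsets, including the empty one. The set $\Omega$
is convex, and $B_{1/2}\subset\Omega\subset B_1$. We claim that
\begin{equation}\label{eq.flat}
\xi\in\Omega,\ \ \eta-\xi\in\operatorname{ran}\Pi_J,\ \
|\Pi_J\eta|\le\sigma\ \ \Longrightarrow\ \ \eta\in\Omega .
\end{equation}
Let $J'$ attain the maximum at $\eta$, so that it maximizes
$t_{|J'|}-|\Pi_{J'}\eta|^2$. Comparison with the empty set gives
$|\Pi_{J'}\eta|^2\le t_{|J'|}$. If $J\not\subset J'$, then by
\eqref{eq.kappa}
\[
t_{|J\cup J'|}-|\Pi_{J\cup J'}\eta|^2
\ge t_{|J'|+1}-\kappa^2\big(\sqrt{t_{|J'|}}+\sigma\big)^2>t_{|J'|},
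\]
which contradicts the choice of $J'$. So $J\subset J'$. Then
$\eta-\Pi_{J'}\eta=\xi-\Pi_{J'}\xi$, and $W(\eta)\le W(\xi)$.

\emph{Step 2: one inward move.} List the nonempty subsets as
$J_1,\dots,J_q$ in order of increasing size, so that $J_q$ is the full
set. Put
\[
\Lambda=\kappa\Big(2C_0+\sqrt{2+4C_0^2}\Big),\qquad
\epsilon_n=\Lambda^{n-1}\epsilon ,
\]
and fix $\epsilon>0$ with $\epsilon_q\le\min(\sigma,1/2)$.

Suppose that $R\ge1/\epsilon$ and that all defective rows have distance at
most $R$. Call a row \emph{remote} if its squared distance exceeds
$(1-\epsilon^2)R^2$. We remove all remote defects in stages
$n=1,\dots,q-1$. Before stage $n$ the following will hold.
\begin{enumerate}
\item[(a)] Every defective row has squared distance at most
$(1+\epsilon_n^2)R^2$.
\item[(b)] For every remote defective row $\ell$ there is $n'\ge n$ such
that $J_{n'}$ contains the direction of $\ell$ and
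$|\Pi_{J_{n'}}\xi_\ell|\le\epsilon_nR$.
\end{enumerate}
Both hold for $n=1$, since $\Pi_{\{k\}}\xi_\ell=0$ for a row of direction
$k$.

At stage $n$ let $J=J_n$. We treat every $J$-sheet that contains a remote
defective row with $|\Pi_J\xi_\ell|\le\epsilon_nR$. The center $o$ of such
a sheet satisfies $|\xi_\ell|^2=|o|^2+|\Pi_J\xi_\ell|^2$, so
\[
(1-2\epsilon_n^2)R^2\le|o|^2\le(1+\epsilon_n^2)R^2 .
\]
By (a), all defective rows contained in the sheet pass within
$2\epsilon_nR$ of $o$. By induction we cancel all their defects by adding
nonnegative mass on the sheet, at points $\eta$ with
$|\Pi_J\eta|\le2C_0\epsilon_nR$. These points satisfy
\[
|\eta|^2\le\big(1+(1+4C_0^2)\epsilon_n^2\big)R^2 .
\]

The only other defects that change are on rows $\ell$ of a direction
$k\notin J$ through such a point $\eta$. Since $|\xi_\ell|\le|\eta|$,
property (a) holds for $n+1$. If $\ell$ is remote, then
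\[
|\Pi_{\{k\}}\eta|^2=|\eta|^2-|\xi_\ell|^2\le(2+4C_0^2)\epsilon_n^2R^2 ,
\]
and \eqref{eq.kappa} gives
\[
|\Pi_{J\cup\{k\}}\xi_\ell|\le|\Pi_{J\cup\{k\}}\eta|\le\epsilon_{n+1}R .
\]
The set $J\cup\{k\}$ comes later in the list. The remote defective rows
that had $n'=n$ have been cleared. So (b) holds for $n+1$.

After stage $q-1$, a remote defective row would satisfy
$|\xi_\ell|\le\epsilon_qR\le R/2$, which is impossible. All defective rows
now have distance at most $\sqrt{1-\epsilon^2}\,R$. The added mass lies in
$B_{2R}$. Different $J$-sheets share no rows, so the added mass and the
new defect both have norm at most $\Psi(R)$ times that of the old defect.

Each treated sheet meets the support of the current function, and the mass
added to it lies within $\sigma R$ of its center. By \eqref{eq.flat}, a
function supported in $R'\Omega$ with $R'\ge R$ therefore stays supported
there.

\emph{Step 3: the last correction.} After $O(\log 3R)$ moves the defect is
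carried by the finitely many rows of distance at most $1/\epsilon$. The
defects of finitely supported functions that are carried by these rows
form a fixed finite-dimensional space. Choose a preimage for each element
of a basis of this space. All these preimages are supported in a fixed
ball $B_{R_1}$. We conclude that, for $f$ as in the Claim, there are
$g_1\ge0$ supported in $B_{2R}$ and a signed $g_0$ supported in $B_{R_1}$
with
\begin{equation}\label{eq.signed}
\partial(f+g_1+g_0)=0,\qquad
\|g_1\|+\|g_0\|\le\Psi(R)\|\partial f\| .
\end{equation}
If $f$ is supported in $R\Omega$, then so is $g_1$.

\emph{Step 4: a positive solution.} Let $f(\xi)=e^{-|\xi|^2/R}$ on
$\Gamma\cap R\Omega$ and $f=0$ elsewhere. Without the truncation, the
defect on a row of direction $k$ and distance $\rho$ would be
\[
e^{-\rho^2/R}\,|c_k|^2\sum_{n\in\mathbb Z}(n+a)\,e^{-|c_k|^2(n+a)^2/R}
\]
for some real $a$. The summand is an odd function of $n+a$. By Poisson
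summation the sum is $O(R^{3/2}e^{-\pi^2R/|c_k|^2})$, uniformly in $a$.
The truncation removes only points outside $B_{R/2}$, and changes the
defect by at most a polynomial in $R$ times $e^{-R/4}$. Summing over the
rows, $\|\partial f\|\le e^{-cR}$ for some $c>0$ and all large $R$.

Now apply \eqref{eq.signed}. Since $\Psi(R)e^{-cR}\to0$, for large $R$ we
have $f>1/2>|g_0|$ on $\Gamma\cap B_{R_1}$. Hence $r=f+g_1+g_0$ is
positive on $\Gamma\cap R\Omega$, vanishes elsewhere, and has
$\partial r=0$. Taking $\xi_0=0$ and $R$ large proves
Lemma~\ref{lem.lattice} in dimension $m$.

\emph{Step 5: closing the induction.} Fix one such $r$, scaled so that
$r\ge1$ on $\Gamma\cap B_{R_1}$. For a general $f$, take $g_1$ and $g_0$
from \eqref{eq.signed} and put $g=g_1+g_0+\|g_0\|\,r$. Then $g\ge0$, and
$g$ has all the properties in the Claim.

\section{Proof of the Characterization of Grid Codes}\label{app.code}

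At each frequency $\omega$, condition \eqref{eq.code} confines
$G(\ii\omega)$ to an open convex sector. Let $G_0$ be compliant. We first
show the following. Given finitely many distinct frequencies $\omega_n>0$
and a direction in the sector at each of them, some compliant bus has
phases at the $\omega_n$ arbitrarily close to these directions.

The angle from $G_0(\ii\omega_n)$ to the prescribed direction, measured
inside the sector, is $2\arctan a_n$ for some real $a_n$. For small
$\epsilon>0$ and a large integer $N$, put $G=G_0\prod_n(1+\rho_n)$, where
\[
\rho_n(s)=\frac{-4a_n\omega_n\epsilon}
{(s+\epsilon)^2+(\omega_n+\epsilon a_n)^2}
\left(\frac{2\omega_ns}{(s+\omega_n)^2}\right)^{N}.
\]
Then $sG(s)$ is a bus model. With $x=(\omega-\omega_n)/\epsilon$, we have
\[
|\rho_n(\ii\omega)|\le C\,\frac{\min(\omega,1/\omega)^N}{1+|x|}
\]
with $C$ independent of $\epsilon$. Moreover, as $\epsilon\to0$,
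\[
1+\rho_n(\ii\omega)\to\frac{1+\ii(x+a_n)}{1+\ii(x-a_n)}
\]
uniformly for bounded $x$. The phase of this limit lies between $0$ and
$2\arctan a_n$, and equals the latter at $x=0$.

By rationality, the ratios $\RE(M_jG_0)/|M_jG_0|$ at $\ii\omega$ are at
least $c\min(\omega,1/\omega)^{N_0}$ for some $c>0$ and $N_0$. Take
$N\ge N_0$. Then there is $x_0$, independent of $\epsilon$, such that
\eqref{eq.code} holds for $G$ whenever $|\omega-\omega_n|\ge x_0\epsilon$
for all $n$. At the remaining frequencies it holds for small $\epsilon$,
by the limit above and the convexity of the sector. So $G$ is compliant,
and its phases at the $\omega_n$ tend to the prescribed ones.

Suppose now that the compliant buses have no common Popov multiplier. For
each pair $H,K\ge0$ with $H+K=1$, some compliant bus strictly violates
\eqref{eq.popov} at some frequency. By compactness, finitely many buses
$G_n$ and frequencies $\omega_n$ exclude all pairs. This persists under
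small changes, so we may take the $\omega_n$ distinct. A compliant $G$
whose phases at the $\omega_n$ are close to those of $G_n(\ii\omega_n)$
also excludes all pairs. By Theorem~\ref{thm.main}, some network of these
buses is not convergent on $\mathcal P$.

For $q=1$, the phases of compliant buses at each frequency are dense in
the half-plane $\RE[M_1(\ii\omega)\,\cdot\,]>0$. A common multiplier
exists exactly when each of these half-planes is contained in the
half-plane defined by \eqref{eq.popov}. This means that $M_1(\ii\omega)$
is a positive multiple of $H+\ii\omega K$, which completes the proof of
Theorem~\ref{thm.code}.

\end{document}
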